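\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\sm}{\mathsf m}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hR}{\widehat R}

\title{The Validation Metric Sets the Scaling Law\\ in Sketched Multiclass Softmax Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sketched softmax regression with power-law spectra, excess cross-entropy and excess zero--one risk are known to follow one scaling law, and decision disagreement follows its square root. We show that these metrics give three different laws when they are used for tuning. Let $Q_\star$ be the order of the excess risk of the best gradient-descent checkpoint. With $n$ validation points, the checkpoint chosen by accuracy has excess risk of exact order $Q_\star+n^{-2/3}$, and the one chosen by cross-entropy has $Q_\star+n^{-1}$. Before the sketch cutoff, choosing by disagreement between checkpoints gives $Q_\star+n^{-2}$ and uses no validation labels. All three laws hold for the test error itself. Stopping after a fixed number of non-improving steps costs nothing in rate under cross-entropy. Under accuracy, with a proportional validation split, it lowers the data exponent for every admissible spectrum, always to below $2/5$. For binary and symmetric teachers we find the exact dependence on the patience, including a logarithm. Finally, when accuracy selects the width of a binary population student, the rescaled risk converges to the minimizer of a drifted fractional Brownian motion with Hurst index $1/4$.
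\end{abstract}

\section{Introduction}

A scaling law is usually reported for a well-tuned model \citep{kaplan,hoffmann}. In theory the tuning is done by an oracle, which sets model size and training time from the spectral exponents of the problem \citep{lin}. In practice these exponents are unknown. One monitors a metric on held-out data, keeps the best checkpoint, and often halts once the metric stops improving \citep{prechelt}.

For a classifier there is a choice of metric. \citet{chen} compare three of them for a softmax student trained by gradient descent (GD) on sketched Gaussian features. With $N$ samples and $k$ learned directions, excess cross-entropy and excess zero--one risk both have order $k^{1-b}+k/N$, where $b$ is the source exponent. Disagreement with the teacher has the square root of this order. The three population curves therefore recommend the same tuning. We ask: \emph{does the scaling law of the tuned model depend on which metric is used to tune it?}

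It does, because of that square root. Disagreement controls the variance of a difference of zero--one losses, so validation accuracy carries the same signal as validation cross-entropy with much more noise. It is also a rough function of time even though the GD path is smooth, and this creates plateaus long before learning ends.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Three validation exponents.} We prove matching upper and lower bounds for checkpoint selection by accuracy, cross-entropy, and unlabeled disagreement. To reach the oracle risk $Q_\star$, these rules need validation sets of order $Q_\star^{-3/2}$, $Q_\star^{-1}$, and $Q_\star^{-1/2}$, respectively.
\item \textbf{False plateaus of accuracy.} We determine how patience changes the law under accuracy, and show that it has no effect on the rate under cross-entropy. The lower bound comes from a result that applies to arbitrary sequences of classifiers.
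\item \textbf{A limit law for width selection.} For two classes, we identify the limiting risk of the width selected by accuracy. It does not depend on the spectral exponents.
\end{itemize}

\paragraph{Notation.}
The constants $c,C>0$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, may change between lines. They depend only on quantities declared fixed, and never on $N,M,T,d$, the validation size $n$, or the patience $w$. Unsubscripted norms and inner products are Euclidean or Frobenius, and $\|V\|_W^2:=\tr(VWV^\top)$. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. Intervals of times are sets of integers.

\section{Preliminaries}

\subsection{Teacher, sketch, and student}

We use the model of \citet{chen}. The number of classes $r+1\ge2$ is fixed, and the columns of $U\in\mathbb R^{(r+1)\times r}$ are an orthonormal basis of $\mathbf 1^\perp$. Put $p(h):=\operatorname{softmax}(Uh)$. An input is $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, and its label $y$ is drawn from $p(A_*x)$. The student sees $z=Sx$, where $S\in\mathbb R^{M\times d}$ has independent $\mathcal N(0,1/M)$ entries and $d\ge2M$. It predicts $p(Vz)$ with $V\in\mathbb R^{r\times M}$. In whitened coordinates,
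\[
\xi:=\Sigma^{-1/2}x,\qquad P_\star:=A_*\Sigma^{1/2},\qquad B:=S\Sigma^{1/2},\qquad W:=BB^\top .
\]
The teacher has contrast logits $P_\star\xi$, and the student has $P\xi$ with $P=VB$.

\subsection{Optimization and evaluation}

For $P\in\mathbb R^{r\times d}$ let $g_P(\xi):=\arg\max_i(UP\xi)_i$, and define the losses
\[
\ell_{\CE}(P):=-\log p_y(P\xi),\qquad \ell_{01}(P):=\mathbf 1\{g_P(\xi)\ne y\}.
\]
For $\sm\in\{\CE,01\}$, the risk, the excess risk, and the disagreement are
\[
R_\sm(P):=\E\,\ell_\sm(P),\qquad \cE_\sm(P):=R_\sm(P)-R_\sm(P_\star),\qquad D(P,P'):=\Pr\{g_P(\xi)\ne g_{P'}(\xi)\}.
\]
Let $\hR(V)$ be the average of $\ell_\CE(VB)$ over $N$ independent training examples. With a fixed, sufficiently small step size $\eta$, full-batch GD produces the checkpoints
\[
V_0=0,\qquad V_{t+1}=V_t-\eta\nabla\hR(V_t),\qquad P_t:=V_tB,
\]
up to time $T$.

\subsection{Validation rules}

Let $\mathbb P_n$ denote the average over $n$ fresh examples. The validation curve is $L^\sm_t:=\mathbb P_n\ell_\sm(P_t)$. Monitoring begins at a fixed burn-in time $t_0$. For a patience $1\le w\le\infty$, define
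\[
\boxed{\ \hat t^{\,\sm}_w:=\min\bigl\{t\in[t_0,T]:\ L^\sm_u\ge L^\sm_t\ \text{ for all }t<u\le\min\{t+w,T\}\bigr\}.\ }
\]
This is the usual rule that halts after $w$ steps without improvement and restores the best checkpoint. Indeed, from any time before $\hat t=\hat t^{\,\sm}_w$ one can make forward jumps of length at most $w$, each lowering the curve, until one lands in $[\hat t,\hat t+w]$. Hence
\begin{equation}\label{eq:record}
L^\sm_{\hat t}\le L^\sm_u\qquad\text{for all }t_0\le u\le\min\{\hat t+w,T\}.
\end{equation}
The choice $w=\infty$ returns the best checkpoint of the whole run.

Disagreement with the teacher is not observable, but disagreement between checkpoints is. Fix an integer lag $\Lambda$, put $t_j:=\Lambda^jt_0$, and define
\[
\boxed{\ \hat t^{\,D}:=\text{the earliest }t_j\text{ with }t_{j+1}\le T\text{ that minimizes }\mathbb P_n\mathbf 1\{g_{P_{t_j}}\ne g_{P_{t_{j+1}}}\}.\ }
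\]
This is a classification version of the quasi-optimality rule for inverse problems \citep{bauer}. It needs only hard predictions on unlabeled inputs.

\section{Main Results}

\subsection{Assumptions and Interpretations}

The first three assumptions are those of \citet{chen} and are in force throughout, with fixed exponents and constants. Let $(\lambda_j,v_j)$ be the eigenpairs of $\Sigma$.

\begin{assumption}[Covariance]\label{as:1}
$\lambda_j\asymp j^{-a}$ for $j\le d$, with $a>1$.
\end{assumption}
\begin{assumption}[Source]
$\lambda_j\|A_*v_j\|^2\asymp j^{-b}$ for $j\le d$, with $1<b<a+1$.
\end{assumption}
\begin{assumption}[Nondegenerate contrasts]\label{as:3}
$P_\star P_\star^\top\succeq cI_r$.
\end{assumption}

One upper bound needs a further condition. Define symmetric $r\times r$ matrices $J_\CE$ and $J_{01}$ as follows: adding independent $\mathcal N(0,\Omega)$ noise to the logits $P_\star\xi$ raises $R_\sm$ by $\frac12\tr(J_\sm\Omega)+o(\tr\Omega)$. Both matrices exist and are positive definite by Lemma~\ref{lem:geometry}.

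\begin{assumption}[Compatible curvatures; used only where stated]\label{as:4}
$J_{01}J_\CE+J_\CE J_{01}\succeq cI_r$.
\end{assumption}

This condition makes the population accuracy improve at every step of the bias-dominated phase. It is automatic for two classes. It also holds for any number of classes if the teacher is symmetric, meaning that $P_\star P_\star^\top$ is a multiple of $I_r$.

\paragraph{Scaling regime and oracle risk.}
We let $N\to\infty$ with
\begin{equation}\label{eq:regime}
N^\gamma\le M\le N^{1-\gamma},\qquad N^\gamma\le T\le N^{1/\gamma},
\end{equation}
for an arbitrarily small fixed $\gamma>0$. Put $q:=(b-1)/a\in(0,1)$ and
\[
k_t:=\min\{M,t^{1/a}\},\qquad \rho_t^2:=\max\{k_t^{1-b},k_t/N\},\qquad t_\star:=\min\{T,M^a,N^{a/b}\}.
\]
Then $\rho_t=t^{-q/2}$ for $t\le t_\star$, and $\rho_t$ is nondecreasing between $t_\star$ and $T$. Proposition~\ref{prop:path} defines an event of probability $1-o(1)$ over the sketch and the training sample, which we call a \emph{good run}. On a good run both excess risks of $P_t$ are $\asymp\rho_t^2$, simultaneously for all $t\in[t_0,T]$. The best checkpoint thus has excess risk of order
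\[
Q_\star:=t_\star^{-q}\asymp M^{1-b}+T^{-q}+N^{-(b-1)/b}.
\]
In Theorems~\ref{thm:three} and~\ref{thm:patience} we fix any good run, and all probabilities refer to the validation sample. The constants $t_0$ and $\Lambda$ are sufficiently large, and $n$ is any integer above a constant $n_0$. The symbol $\cE(t)$ stands for either $\cE_\CE(P_t)$ or $\cE_{01}(P_t)$.

\subsection{Scaling Laws after Checkpoint Selection}

\begin{theorem}[Three validation exponents]\label{thm:three}
On every good run,
\[
\boxed{
\begin{aligned}
\text{\rm(a)}\quad&\E\,\cE(\hat t^{\,01}_\infty)\asymp Q_\star+n^{-2/3},\\
\text{\rm(b)}\quad&\E\,\cE(\hat t^{\,\CE}_w)\asymp Q_\star+n^{-1}&&\text{for every }1\le w\le\infty,\\
\text{\rm(c)}\quad&\E\,\cE(\hat t^{\,D})\asymp Q_\star+n^{-2}&&\text{if }T\le M^a .
\end{aligned}}
\]
\end{theorem}

When $1\ll n\ll Q_\star^{-3/2}$, a user who cares only about accuracy does better by not selecting on it. Before the sketch cutoff it is better even to discard the validation labels. The lower bounds hold for every admissible teacher and every good run. Part (c) uses the two-sided power laws in an essential way, and is not a distribution-free oracle inequality.

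By part (b), cross-entropy can be trusted at its first uptick. Accuracy cannot. Define
\[
w_n:=n^{2/(3q)},\qquad \bar w:=\min\{w,w_n\},\qquad
\omega(n,w):=\left(\frac{\log(e\,w_n/\bar w)}{n\bar w}\right)^{\frac{2q}{2+3q}} .
\]
For $w\ge w_n$ this equals $n^{-2/3}$.

\begin{theorem}[Accuracy with finite patience]\label{thm:patience}
For every $\beta>0$ there are $c_\beta,n_\beta>0$ such that, on every good run and for all $n\ge n_\beta$ and $1\le w\le\infty$,
\[
\Pr\bigl\{\cE(\hat t^{\,01}_w)\ge c_\beta\,(Q_\star+\omega(n,w))\bigr\}\ge1-\beta .
\]
If Assumption~\ref{as:4} holds, or if $w\ge w_n$, then
\[
\boxed{\ \E\,\cE(\hat t^{\,01}_w)\asymp Q_\star+\omega(n,w).\ }
\]
\end{theorem}

\paragraph{Proof sketch.}
A checkpoint at distance $\rho$ from the teacher has excess risk of order $\rho^2$. Its validation excess has standard deviation of order $\rho/\sqrt n$ under cross-entropy and $\sqrt{\rho/n}$ under accuracy. The two curves therefore resolve distances down to $n^{-1/2}$ and $n^{-1/3}$. Disagreement has the same noise as accuracy but a signal of order $\rho$, so it resolves $n^{-1}$.

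Patience depends on the velocity of the path. We show that during $w$ steps at time $t\ll t_\star$, the risk falls by about $wt^{-1-q}$ while a fraction of about $wt^{-1-q/2}$ of the predictions flip. The squared signal-to-noise ratio of this window is $nwt^{-1-3q/2}$ for accuracy. For cross-entropy it is $nt^{-q}$, whatever $w$ is. There are about $t/w$ windows at this time scale, so the accuracy rule halts when its ratio drops to $\log(t/w)$. The windows share one validation sample. We decouple them by finding points whose labels affect only one window each (Proposition~\ref{prop:plateau}). The plateaus produced in this way are strict, so they are not an effect of ties.

\subsection{Further Implications}

Substituting $n\asymp N$ in the two theorems gives the data exponents under a proportional split.

\begin{corollary}[Data exponents]\label{cor}
Suppose \eqref{eq:regime} holds with $M\ge N^{1/b}$ and $T\ge N^{a/b}$, and let $n\asymp N$. For every fixed $w$, on a good run,
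\[
\E\,\cE(\hat t^{\,\CE}_w)\asymp N^{-\frac{b-1}b},\qquad
\E\,\cE(\hat t^{\,01}_\infty)\asymp N^{-\min\{\frac{b-1}b,\frac23\}},\qquad
\E\,\cE(\hat t^{\,01}_w)\gtrsim\Bigl(\frac{\log N}N\Bigr)^{\frac{2(b-1)}{2a+3b-3}} .
\]
The last bound is tight under Assumption~\ref{as:4}.
\end{corollary}

The first exponent is the oracle exponent of \citet{chen}. The second is smaller exactly when $b>3$. The third is always smaller, because $2a+b>3$, and it is below $2/5$ because $q<1$. For the values $a=1.5$ and $b=1.8$ simulated by \citet{chen}, it is $8/27$ in place of $4/9$.

The other tuning parameter is the width. Let $S_M$ consist of the first $M$ rows of one standard Gaussian matrix, scaled by $M^{-1/2}$. Let $P^{(M)}$ be the student that minimizes the population cross-entropy for the sketch $S_M$. Write $\mathbb B_{1/4}$ for the continuous centered Gaussian process with $\mathbb B_{1/4}(0)=0$ and $\Var(\mathbb B_{1/4}(s)-\mathbb B_{1/4}(s'))=|s-s'|^{1/2}$.

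\begin{theorem}[Width selection]\label{thm:width}
Let there be two classes, and let the teacher's log-odds have fixed variance $\sigma^2$. Let $\widehat M$ be any minimizer of the validation error of $P^{(M)}$ over $1\le M\le\overline M$, where $\overline M\le d/2$. If $n\to\infty$ and $n^{2/3}\overline M^{\,1-b}\to0$, then, over the sketch and the validation sample,
\[
\boxed{\ n^{2/3}\,\cE_{01}(P^{(\widehat M)})\ \xrightarrow{\ d\ }\ \frac{2^{5/6}}{\pi^{1/2}\sigma^{1/3}}\ \operatorname*{arg\,min}_{s\ge0}\bigl\{s+\mathbb B_{1/4}(s)\bigr\}.\ }
\]
\end{theorem}

The index $1/4$ arises because nested widths change the logits by orthogonal increments. Two students whose risks differ by $\varepsilon$ then disagree on a fraction of order $\sqrt\varepsilon$ of the inputs.

\section{Related Work}

\paragraph{Scaling laws and early stopping.}
The closest work is \citet{chen}, which extends the linear theory of \citet{lin}. We take from it the model, the sketch estimates, and a uniform Hessian bound. Its theorems concern the expected risk at a deterministic horizon. We also need the position, velocity and one-step drift of the whole empirical path. Early-stopped logistic regression is analyzed by \citet{wu} and, at an oracle stopping time, by \citet{buna}. Data-dependent stopping rules for least squares appear in \citet{raskutti} and \citet{jahn}. These works do not compare validation metrics.

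\paragraph{Hold-out with the zero--one loss.}
Hold-out adapts to the margin condition \citep{blanchard}. In our binary setting this yields an upper bound with remainder $(\log T/n)^{2/3}$, and remainders of that form are unavoidable for worst-case families of classifiers \citep{lecue}. Theorem~\ref{thm:three}(a) removes the logarithm and proves the lower bound on the GD path itself. The exponent comes from the cube-root mechanism of \citet{kim}. \citet{yang} identified the role of disagreement in comparing two classifiers, and \citet{hall} showed that cross-validated error does not consistently estimate the optimal bandwidth of a kernel classifier. The index $1/4$ is familiar from tagged particles and medians of Brownian motions \citep{harris,swanson}. We are not aware of an earlier appearance of it in model selection, or of earlier rates for patience on an accuracy curve.

\paragraph{Empirical comparisons of validation criteria.}
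\citet{apicella} report that the target metric is often as good as a validation loss for selecting among all checkpoints, but can be worse when it also drives a patience rule. Corollary~\ref{cor} shows this pattern for $b\le3$. Validation loss has its own weakness when calibration error is a large part of it \citep{berta}. That effect is of lower order here, since the error of GD is nearly orthogonal to the teacher.

\paragraph{Selection without labels.}
Comparing successive regularized solutions is classical; see \citet{bauer} for an average-case analysis. \citet{schuurmans} select models by their distances on unlabeled data, and \citet{yuan} stop training by counting prediction changes. Our contribution to this idea is the rate in Theorem~\ref{thm:three}(c) and its comparison with labeled validation.

\section{Conclusion}

Cross-entropy, accuracy and disagreement rank the checkpoints of sketched softmax regression alike up to constants, but their validation estimates have different resolutions. The exponent of a tuned scaling law therefore depends on the monitored metric and, for accuracy, on the patience.

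We have not determined the exact patience law for multiclass teachers that violate Assumption~\ref{as:4}; our lower bound applies to them but may not be tight. Theorem~\ref{thm:width} is limited to binary population students. It would also be useful to test the hypotheses of Proposition~\ref{prop:plateau} on neural-network training runs.

\appendix

\section{Preliminary Geometry}

\subsection{Sketch and Hessian estimates}

Write $R_S(V):=R_\CE(VB)$. We use the following results without reproving them.

\begin{lemma}[\citealp{chen}]\label{lem:import}
Under Assumptions~\ref{as:1}--\ref{as:3} and \eqref{eq:regime}, the following hold with probability $1-o(1)$. Parts (a) and (b) involve only the sketch, do not need \eqref{eq:regime}, and fail with probability at most $Ce^{-cM}$.
\begin{enumerate}
\item[(a)] The eigenvalues of $W$ satisfy $\mu_j\asymp j^{-a}$ for $j\le M$.
\item[(b)] Uniformly for $0\le u\le1$, $\ \min_V\{\|VB-P_\star\|^2+u\|V\|^2\}\asymp u^q+M^{1-b}$.
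\item[(c)] For a fixed $R_0\ge2\|P_\star\|$, all iterates lie in $\mathcal K:=\{V:\|V\|_W\le R_0\}$. For all $V\in\mathcal K$ and all $X,Y$,
\[
\bigl|(\nabla^2\hR(V)-\nabla^2R_S(V))[X,Y]\bigr|\le\epsilon_N\|X\|_W\|Y\|_W,\qquad\epsilon_N:=C\sqrt{M\log N/N}.
\]
\end{enumerate}
\end{lemma}

Parts (a) and (c) are their Lemmas G.12 and D.1. Part (b) is their (B.18) for $u=0$, and their Lemma G.11 with (G.2) for $CM^{-a}\le u\le c$. The other values of $u$ follow from monotonicity and the bound $\|P_\star\|^2\lesssim1$. We write $V^u$ for the minimizer in (b). Comparison with $V=0$ shows that $V^u\in\mathcal K$.

\subsection{The three metrics near the teacher}

The softmax Hessian is at most $I_r$ everywhere, and at least $c_AI_r$ at logits of norm at most $A$. By Cauchy--Schwarz,
\[
\E\bigl[\|E\xi\|^2\mathbf 1\{\|P\xi\|\le A\}\bigr]\ge\|E\|^2\Bigl(1-\sqrt{3\Pr\{\|P\xi\|>A\}}\Bigr).
\]
Taking $A$ large gives
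\begin{equation}\label{eq:sandwich}
\nabla^2R_\CE(P)[E,E]\asymp\|E\|^2\qquad\text{whenever }\|P\|\le R_0 .
\end{equation}
Let $\Pi$ project onto the row space of $P_\star$, and put $E^\parallel:=E\Pi$ and $E^\perp:=E-E^\parallel$. Define
\[
D^\circ(P,P'):=\Pr\{g_P(\xi)\ne g_{P'}(\xi),\ \|P_\star\xi\|\le1\}.
\]
Where $\|P_\star\xi\|\le1$, every class has conditional probability at least $c$.

\begin{lemma}[Local geometry]\label{lem:geometry}
On a ball of fixed radius around $P_\star$, with $E=P-P_\star$, the following hold.
\begin{enumerate}
\item[(a)] $D(P,P')\lesssim\|P-P'\|$.
\item[(b)] Each $R_\sm$ has bounded derivatives up to order three, and $\nabla R_\sm(P_\star)=0$.
\item[(c)] If $\|E^\parallel\|\le\|E^\perp\|$, then $D^\circ(P,P_\star)\gtrsim\|E\|$ and $\cE_{01}(P)\asymp\cE_\CE(P)\asymp\|E\|^2$.
\item[(d)] There are symmetric matrices $cI_r\preceq J_\sm\preceq CI_r$ such that, for all $X,Y$,
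\[
\nabla^2R_\sm(P_\star)[X,Y]=\nabla^2R_\sm(P_\star)[X^\parallel,Y^\parallel]+\langle J_\sm X^\perp,Y^\perp\rangle .
\]
If $P_\star P_\star^\top$ is a multiple of $I_r$, then so are $J_\CE$ and $J_{01}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $a_{ij}:=U^\top(e_i-e_j)$. A disagreement forces $a_{ij}^\top P\xi$ and $a_{ij}^\top P'\xi$ to have different signs for some pair $i\ne j$. The probability of this is $1/\pi$ times the angle between $P^\top a_{ij}$ and $P'^\top a_{ij}$. These vectors have norms at least $c$ by Assumption~\ref{as:3}.

(b) For cross-entropy, use the bounded derivatives of the log-partition function and $\E\|X\xi\|^k\lesssim\|X\|^k$ for fixed $k$. For the zero--one risk, put $F_P:=P_\star P^\top(PP^\top)^{-1}$. Then $(P_\star-F_PP)\xi$ is independent of $P\xi$, so
\[
1-R_{01}(P)=\sum_i\int_{\mathcal C_i}\E\,p_i\bigl(F_Ph+(P_\star-F_PP)\xi\bigr)\,\varphi_{PP^\top}(h)\,dh .
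\]
Here $\mathcal C_i\subset\mathbb R^r$ is the cone on which class $i$ has the top logit, and $\varphi_K$ is the $\mathcal N(0,K)$ density. The cones do not depend on $P$. Near $P_\star$ we have $cI\preceq PP^\top\preceq CI$, so the first three derivatives of the integrand in $P$ are bounded by $Ce^{-c\|h\|^2}$, uniformly in $d$. We may therefore differentiate under the integral. The gradients vanish because $P_\star$ minimizes both risks.

(c) The vectors $a_{ij}$ span $\mathbb R^r$, so some pair has $s:=\|a_{ij}^\top E^\perp\|\asymp\|E\|$. Let $\mathcal H$ be the set of $h$ in the unit ball at which the logit of class $i$ exceeds every other logit by at least $s/2$, and exceeds that of class $j$ by at most $s$. For small $s$, this set contains a slab of thickness $\asymp s$ over a fixed piece of the facet between $\mathcal C_i$ and $\mathcal C_j$. Hence $\Pr\{P_\star\xi\in\mathcal H\}\gtrsim s$.

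Given $P_\star\xi=h\in\mathcal H$, the vector $E^\parallel\xi$ is determined and has norm $O(s)$, while $a_{ij}^\top E^\perp\xi\sim\mathcal N(0,s^2)$. So the student ranks $j$ above $i$ with conditional probability at least $c$. It then disagrees with the teacher and has conditional regret at least $cs$. This proves the lower bounds on $D^\circ$ and $\cE_{01}$. The remaining bounds follow from (b) and \eqref{eq:sandwich}.

(d) We have $R_\sm(PO)=R_\sm(P)$ for every orthogonal $O$ that fixes the row space of $P_\star$ pointwise. The choice $O=2\Pi-I$ shows that the cross terms vanish. On the complement, each of the $r^2$ blocks of the Hessian commutes with all orthogonal maps and is therefore scalar. These scalars form $J_\sm$, and (b) and (c) bound its eigenvalues.

Suppose that $P_\star P_\star^\top$ is scalar. A permutation of the classes acts on contrast logits by an orthogonal matrix $O_1$, and applying it to both teacher and student preserves the risks. There is an orthogonal $O_2$, equal to the identity on the complement of the row space, with $O_1P_\star O_2=P_\star$. Thus $R_\sm(P_\star+O_1E^\perp)=R_\sm(P_\star+E^\perp)$, and $J_\sm$ commutes with every $O_1$. The permutation action on $\mathbf 1^\perp$ is irreducible, so the symmetric matrix $J_\sm$ is scalar.
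\end{proof}

\section{Empirical Full-Batch GD: Position, Velocity, and Drift}

Put $E_t:=P_t-P_\star$, $G_t:=\nabla\hR(V_t)$, and $\Delta_t:=P_{t+1}-P_t=-\eta G_tB$. Only checkpoints up to time $T$ are considered.

\begin{proposition}[Good runs]\label{prop:path}
There is a constant $\kappa\in(0,1)$ such that, for every sufficiently large fixed $t_0$, the following hold with probability $1-o(1)$, simultaneously for all $t\ge t_0$.
\begin{enumerate}
\item[(P1)] $P_t$ lies in the ball of Lemma~\ref{lem:geometry}, and
\[
\|E_t\|\asymp D(P_t,P_\star)\asymp D^\circ(P_t,P_\star)\asymp\rho_t,\qquad \cE_\CE(P_t)\asymp\cE_{01}(P_t)\asymp\rho_t^2 .
\]
\item[(P2)] $\|\Delta_t\|\lesssim t^{-1}\rho_t\,e^{-ct/M^a}$.
\item[(P3)] For $u\in[t,2t)$ one can write $\Delta_u=\Delta'_u+\Delta''_u$, where
\[
\|\Delta'_t\|+\sum_u\|\Delta'_{u+1}-\Delta'_u\|\lesssim\frac{\rho_t}t,\qquad\max_u\|\Delta''_u\|\lesssim\frac{\rho_t}{t\log t}.
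\]
\item[(P4)] If $t\le\kappa t_\star$, then $R_\CE(P_t)-R_\CE(P_{t+1})\gtrsim t^{-1-q}$. Under Assumption~\ref{as:4} the same holds for $R_{01}$.
\end{enumerate}
\end{proposition}

The rest of this appendix proves the proposition. By \eqref{eq:regime}, the quantities $\rho_t$, $\epsilon_N$, $M^{1-b}$ and $1/N$ are all $O(t^{-c})$ for $1\le t\le T$. Also $\rho_s\asymp\rho_t$ whenever $s\asymp t$. We use the dual pair of norms
\[
\|V\|_t^2:=\|V\|_W^2+\|V\|^2/t,\qquad \|G\|_{t,*}:=\|G\|_{(W+I/t)^{-1}}\le\min\{\|G\|_{W^{-1}},\sqrt t\,\|G\|\}.
\]

\subsection{The empirical score}

Let $\zeta(V):=\nabla\hR(V)-\nabla R_S(V)$ and $\zeta:=\zeta(V^0)$, where $V^0$ is the minimizer in Lemma~\ref{lem:import}(b) for $u=0$. We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:score}
\|\zeta\|^2\le\frac{\log N}N,\qquad \|\zeta\|_{t,*}^2\asymp\frac{k_t}N\quad\text{for all real }t\text{ with }\log N\le t\le T .
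\end{equation}
The gradient of one example is $\psi=U^\top(p(V^0z)-e_y)z^\top$. For every $X$,
\[
2\|X\|_W^2\ge\Var\langle\psi,X\rangle\ge\E\Var\bigl(e_y^\top UXz\mid\xi\bigr)=\nabla^2R_\CE(P_\star)[XB,XB]\gtrsim\|X\|_W^2 .
\]
Since $\tr W\lesssim1$, Markov's inequality gives the first claim.

The centered vector $\phi:=(\psi-\E\psi)(W+I/t)^{-1/2}$ has covariance $\Gamma\preceq2I$, with $\tr\Gamma\asymp\sum_j\mu_j/(\mu_j+1/t)\asymp k_t$. The residual is bounded and $z$ is Gaussian, so $\E\|\phi\|^4\lesssim k_t^2$. Thus $N\|\zeta\|_{t,*}^2$ has mean $\tr\Gamma$ and variance at most $\E\|\phi\|^4/N+2\tr\Gamma^2\lesssim k_t$. By Chebyshev's inequality it is within a factor two of its mean, except with probability $O(1/k_t)$. These probabilities sum to $o(1)$ over $t=2^j\log N\le2T$. Monotonicity in $t$ completes the proof of \eqref{eq:score}.

From now on we work on the event of \eqref{eq:score} and Lemma~\ref{lem:import}, with $N$ large. The remaining argument is deterministic. By monotonicity,
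\begin{equation}\label{eq:score2}
\|\zeta\|_{t,*}\lesssim\rho_{\max\{t,t_\star\}}\le\rho_t\qquad(1\le t\le T).
\end{equation}
Let $V\in\mathcal K$. Pythagoras gives $\|V-V^0\|_W\le\|VB-P_\star\|$, and $\nabla R_S(V)=\nabla R_\CE(VB)B^\top$. Integrating the bounds in Lemma~\ref{lem:import}(c) and \eqref{eq:sandwich} therefore gives
\begin{equation}\label{eq:grad}
\|\zeta(V)-\zeta\|_{W^{-1}}\le\epsilon_N\|VB-P_\star\|,\qquad\|\nabla\hR(V)-\zeta\|_{W^{-1}}\lesssim\|VB-P_\star\| .
\end{equation}
On $\mathcal K$ we also have $\nabla^2\hR(V)[X,X]\asymp\|X\|_W^2$. The fixed step $\eta$ is small enough that this form is at most $\|X\|^2/\eta$.

\subsection{Position and velocity}

\paragraph{Step 1: upper bounds on the position.}
We keep the terminal distance in the standard comparator inequality \citep[cf.][]{wu}. For any $V'$, convexity and smoothness give
\[
2\eta\bigl(\hR(V_{s+1})-\hR(V')\bigr)\le\|V_s-V'\|^2-\|V_{s+1}-V'\|^2 .
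\]
Summing over $s<t$ and using that $\hR(V_s)$ decreases,
\[
\hR(V_t)-\hR(V')+\frac{\|V_t-V'\|^2}{2\eta t}\le\frac{\|V'\|^2}{2\eta t}.
\]
Take $V'=V^{1/t}$, so that $\|V'B-P_\star\|^2+\|V'\|^2/t\lesssim\rho_t^2$. By \eqref{eq:score2} and \eqref{eq:grad}, $\|\nabla\hR(V')\|_{t,*}\lesssim\rho_t$. Strong convexity on $\mathcal K$ then gives
\[
\hR(V_t)-\hR(V')\ge c\|V_t-V'\|_W^2-C\rho_t\|V_t-V'\|_t .
\]
Hence $\|V_t-V'\|_t\lesssim\rho_t$. For all $t\ge1$ it follows that
\begin{equation}\label{eq:pos}
\|E_t\|\lesssim\rho_t,\qquad\|V_t\|\lesssim\sqrt t\,\rho_t,\qquad\|G_t\|_{t,*}\lesssim\rho_t .
\end{equation}

\paragraph{Step 2: the gradient in Frobenius norm.}
We have $G_{t+1}=(I-\eta\widehat H_t)G_t$, where $\widehat H_t$ is the average of $\nabla^2\hR$ on the segment from $V_t$ to $V_{t+1}$. Since $cM^{-a}I\preceq\eta\widehat H_t\preceq I$, we get $\|G_{t+1}\|\le(1-cM^{-a})\|G_t\|$. For $s=\lfloor t/4\rfloor\ge1$, the descent lemma, convexity and \eqref{eq:pos} give
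\[
\tfrac12\eta s\|G_{2s}\|^2\le\hR(V_s)-\hR(V_{2s})\le\|G_s\|_{s,*}\|V_s-V_{2s}\|_s\lesssim\rho_t^2 .
\]
Contracting from time $2s$ to time $t$ yields
\begin{equation}\label{eq:frob}
\|G_t\|\lesssim t^{-1/2}\rho_t\,e^{-ct/M^a}.
\end{equation}

\paragraph{Step 3: proof of (P2) and (P3).}
Define the operator $H$ by $\langle X,HY\rangle=\nabla^2R_\CE(P_\star)[XB,YB]$. Then $\|H^{1/2}X\|\asymp\|X\|_W$, and $\eta H\preceq I$ because $\eta$ is small. Let $s=\lfloor t/2\rfloor$. For $s\le u<2t$, Lemma~\ref{lem:import}(c), Lemma~\ref{lem:geometry}(b) and \eqref{eq:pos} give
\[
\widehat H_u=H+H^{1/2}\Theta_uH^{1/2},\qquad\|\Theta_u\|_{\rm op}\le\theta:=Ct^{-c}.
\]
Unrolling the recursion for the gradients,
\[
G_{s+j}=(I-\eta H)^jG_s-\sum_{i<j}\eta(I-\eta H)^{j-1-i}H^{1/2}\Theta_{s+i}H^{1/2}G_{s+i}.
\]
Apply $H^{1/2}$ and use $x(1-x)^k\le1/(k+1)$ on $[0,1]$. With $K:=\|G_s\|/\sqrt\eta$, the first term has norm at most $K/\sqrt{1+j}$. The sum has norm at most $\theta\sum_{i<j}\|H^{1/2}G_{s+i}\|/(j-i)$. Moreover,
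\[
\sum_{i<j}\frac1{(j-i)\sqrt{1+i}}\lesssim\frac{\log(2+j)}{\sqrt{1+j}} .
\]
For $t_0$ large, $\theta\log^2t$ is small. Induction on $j$ then gives $\|H^{1/2}G_{s+j}\|\le2K/\sqrt{1+j}$, and the sum contributes $O(K/(\sqrt{1+j}\,\log t))$. With $j=t-s$ and \eqref{eq:frob}, this proves (P2).

For (P3), take $\Delta'_u:=-\eta\bigl((I-\eta H)^{u-s}G_s\bigr)B$. The bounds on $\Delta'_t$ and $\Delta''_u$ were just shown. Since $x^{3/2}(1-x)^j\lesssim j^{-3/2}$, each of the at most $t$ increments of $\Delta'_u$ has norm $O(t^{-3/2}K)=O(\rho_t/t^2)$.

\paragraph{Step 4: the lower bound $\|E_t\|\gtrsim\rho_t$.}
Suppose first that $\rho_t^2=k_t^{1-b}$. If $t\ge M^a$, use Lemma~\ref{lem:import}(b) with $u=0$. Otherwise use it with $u=\varepsilon/t$. Together with \eqref{eq:pos} this gives $\|E_t\|^2\ge(c\varepsilon^q-C\varepsilon)t^{-q}$. A small fixed $\varepsilon$ suffices because $q<1$.

In the remaining case, $\rho_t^2=k_t/N$ and $t\ge N^{a/b}$. For fixed $A\ge1$, \eqref{eq:score}, \eqref{eq:grad} and \eqref{eq:frob} give
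\[
cA^{-1/(2a)}\rho_t\le\|\zeta\|_{t/A,*}\le\sqrt{t/A}\,\|G_t\|+C\|E_t\|\le CA^{-1/2}\rho_t+C\|E_t\| .
\]
A large fixed $A$ suffices because $a>1$.

\paragraph{Step 5: near-orthogonality and (P1).}
Note that $\rho_t^2\ge N^{1/b-1}$. By \eqref{eq:score}, \eqref{eq:grad} and \eqref{eq:frob}, there is $c_1>0$ with
\[
\|\nabla R_S(V_t)\|\le\|G_t\|+\|\zeta\|+C\epsilon_N\rho_t\lesssim t^{-c_1}\rho_t .
\]
Write $E_t^\parallel=XP_\star$, where $\|X\|\lesssim\|E_t^\parallel\|$. For $u=t^{-c_1}$ we have $\|V^u\|\lesssim t^{c_1/2}$ and $\|P_\star-V^uB\|\lesssim t^{-c}$. Therefore
\[
\langle\nabla R_\CE(P_t),E_t^\parallel\rangle=\langle\nabla R_S(V_t),XV^u\rangle+\langle\nabla R_\CE(P_t),X(P_\star-V^uB)\rangle\le Ct^{-c}\rho_t\|E_t^\parallel\| .
\]
By Lemma~\ref{lem:geometry}(b,d) and \eqref{eq:sandwich}, the left side is at least $c\|E_t^\parallel\|^2-C\rho_t^2\|E_t^\parallel\|$. Hence
\begin{equation}\label{eq:orth}
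\|E_t^\parallel\|\lesssim t^{-c}\rho_t .
\end{equation}
For $t_0$ large, Step 4 now gives $\|E_t^\parallel\|\le\|E_t^\perp\|$. Lemma~\ref{lem:geometry}(a,c) then proves (P1).

\subsection{One-step drift}

Let $t\le\kappa t_\star$, so that $\rho_{t_\star}\le\kappa^{q/2}\rho_t$. By (P1) there is a fixed integer $A$ such that $R_S(V_t)-R_S(V_{At})\ge c\rho_t^2$ whenever $At\le t_\star$. Take $\kappa\le1/A$. For $V$ on the segment from $V_t$ to $V_{At}$, \eqref{eq:score2} and \eqref{eq:grad} give
\begin{equation}\label{eq:noise}
\|\zeta(V)\|_{t,*}\lesssim(\kappa^{q/2}+\epsilon_N)\rho_t ,
\end{equation}
with a constant independent of $\kappa$. Also $\|V_t-V_{At}\|_t\lesssim\rho_t$ by \eqref{eq:pos}. For small $\kappa$ it follows that $\hR(V_t)-\hR(V_{At})\ge c\rho_t^2/2$. By convexity, each step $u\ge t$ lowers $\hR$ by at most $\eta\|G_u\|^2\le\eta\|G_t\|^2$. Hence $\|G_t\|^2\gtrsim\rho_t^2/t$.

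Put $X:=J_\sm J_\CE^{-1}$. Then $X+X^\top=J_\CE^{-1}(J_\CE J_\sm+J_\sm J_\CE)J_\CE^{-1}\succeq cI$. This is trivial for $\sm=\CE$ and follows from Assumption~\ref{as:4} for $\sm=01$. By Lemma~\ref{lem:geometry}(b,d) and \eqref{eq:orth}, both metrics satisfy $\nabla R_\sm(P_t)=J_\sm E_t+O(t^{-c}\rho_t)$. Thus $\nabla R_\sm(P_t)=X\nabla R_\CE(P_t)+O(t^{-c}\rho_t)$. Using (P2) and $\nabla R_\CE(P_t)B^\top=G_t-\zeta(V_t)$,
\[
R_\sm(P_t)-R_\sm(P_{t+1})=\eta\langle XG_t,G_t\rangle-\eta\langle X\zeta(V_t),G_t\rangle+O(t^{-c}\rho_t^2/t).
\]
The first term is at least $c\rho_t^2/t$. By (P2) and \eqref{eq:frob}, $\|G_t\|_t\lesssim\rho_t/t$, so \eqref{eq:noise} bounds the second term by $C(\kappa^{q/2}+\epsilon_N)\rho_t^2/t$. Taking $\kappa$ small and $t_0$ large proves (P4). This completes the proof of Proposition~\ref{prop:path}. \qed

\section{Validation Fluctuations and False Plateaus}

\subsection{Uniform control along the path}

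\begin{lemma}[Maximal inequality]\label{lem:max}
Let $f_0,\dots,f_k$ be $\{0,1\}$-valued functions with $\sum_s\E|f_{s+1}-f_s|\le\nu$. Put $X:=\max_s|(\mathbb P_n-\E)(f_s-f_0)|$. For all $x>0$,
\[
\Pr\{X\ge x\}\le C\exp\bigl(-cn\min\{x^2/\nu,x\}\bigr).
\]
\end{lemma}

\begin{proof}
The class $\{f_s-f_0\}$ has an envelope of $L^2$ norm at most $\sqrt\nu$. Split the indices greedily into at most $1+\nu/\varepsilon^2$ runs, each with internal variation at most $\varepsilon^2$. The pointwise minimum and maximum over a run form a bracket of $L^2$ size at most $\varepsilon$. The bracketing maximal inequality \citep[Corollary 19.35]{vdv} gives
\[
\sqrt n\,\E X\lesssim\int_0^{\sqrt\nu}\sqrt{1+\log(1+\nu/\varepsilon^2)}\,d\varepsilon\lesssim\sqrt\nu .
\]
The functions are bounded by one and have variances at most $\nu$. By Talagrand's inequality \citep{bousquet}, $X\lesssim\E X+\sqrt{\nu u/n}+u/n$ with probability at least $1-e^{-u}$.
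\end{proof}

Fix a good run and a metric $\sm$. Write $L_t:=L_t^\sm$ and $L_\star:=\mathbb P_n\ell_\sm(P_\star)$. Define the noise level $s_n$ and the resolution $\delta_n$ by
\[
s_n(\delta):=\delta/\sqrt n,\quad\delta_n:=n^{-1/2}\quad(\sm=\CE);\qquad
s_n(\delta):=\sqrt{\delta/n},\quad\delta_n:=n^{-1/3}\quad(\sm=01).
\]
In both cases $s_n(\delta_n)=\delta_n^2$. Let
\[
I_\delta:=\{t\in[t_0,T]:\rho_t\le\delta\},\qquad X_\delta:=\max_{t\in I_\delta}|L_t-L_\star-\cE_\sm(P_t)|,
\]
with $X_\delta:=0$ if $I_\delta$ is empty.

\begin{lemma}[Resolution, upper bound]\label{lem:upper}
For $\delta\ge1/n$, $\|X_\delta\|_{L^4}\lesssim s_n(\delta)$. Moreover, there is a random variable $Z\ge0$ with $\E Z\lesssim\delta_n^2$ such that, for all $t,u\in[t_0,T]$,
\[
L_t\le L_u\quad\Longrightarrow\quad\cE_\sm(P_t)\le3\cE_\sm(P_u)+4Z .
\]
\end{lemma}

\begin{proof}
The set $I_\delta$ is an interval. On it, $\rho_t$ is first a decreasing power of $t$, then an increasing power, and then constant for $t\ge M^a$; some of these ranges may be empty. Summing (P2) over each range gives $\sum_{t\in I_\delta}\|\Delta_t\|\lesssim\delta$. So the polygonal path that starts at $P_\star$ and visits $P_t$, $t\in I_\delta$, in order has length $O(\delta)$.

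For $\sm=01$, the moment bound now follows from Lemmas~\ref{lem:geometry}(a) and~\ref{lem:max}. For $\sm=\CE$ we have $|\ell_\CE(P)-\ell_\CE(P')|\le\sqrt2\|(P-P')\xi\|$. The centered average of this difference has $\psi_2$ norm $O(\|P-P'\|/\sqrt n)$, and we sum along the path.

Put $Z:=\max_t\bigl(|L_t-L_\star-\cE_\sm(P_t)|-\frac12\cE_\sm(P_t)\bigr)_+$. The implication is immediate. By (P1),
\[
Z\le X_{\delta_n}+\sum_{j\ge1}\bigl(X_{2^j\delta_n}-c4^j\delta_n^2\bigr)_+ .
\]
Since $\E(X-x)_+\le\E X^4/x^3$ and $s_n(2^j\delta_n)\le2^j\delta_n^2$, the $j$th term has mean $O(4^{-j}\delta_n^2)$.
\end{proof}

\begin{lemma}[Resolution, lower bound]\label{lem:lower}
Let $\beta>0$ if $\sm=01$, and let $\beta>1/2$ if $\sm=\CE$. There are $\varepsilon,n_\beta>0$ such that $\hat t=\hat t^{\,\sm}_w$ satisfies $\Pr\{\rho_{\hat t}\le\varepsilon\delta_n\}\le\beta$, for all good runs, all $w$, and all $n\ge n_\beta$.
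\end{lemma}

\begin{proof}
If not, there is a sequence of instances with $n\to\infty$, $\varepsilon\to0$, and $\Pr\{\hat t\in I_{\varepsilon\delta_n}\}>\beta$. By enlarging $\varepsilon$ we may assume $\varepsilon\ge n^{-1/6}$. Fix $k$ with $2^{-k}<\beta$, taking $k=1$ for cross-entropy. The set $I_{\varepsilon\delta_n}$ is nonempty, so $\rho_{t_\star}\le\varepsilon\delta_n$. Eventually we can therefore choose times
\[
t_0\le u_1<\dots<u_k<\min I_{\varepsilon\delta_n}\qquad\text{with}\qquad\rho_{u_j}\asymp\varepsilon^{j/(k+1)}\delta_n .
\]
Put $f_j:=\ell_\sm(P_{u_j})-\ell_\sm(P_\star)$ and $Y_j:=\sqrt n\,\mathbb P_nf_j/\sqrt{\Var f_j}$.

For $\sm=01$, the bounds on $D$ and $D^\circ$ in (P1) give $\Var f_j\asymp\rho_{u_j}$. For $i<j$ we have $|\operatorname{Cov}(f_i,f_j)|\lesssim\rho_{u_j}$, so the correlations tend to zero. Also $|f_j|\le1$ and $n\rho_{u_j}\to\infty$. For $\sm=\CE$ we have $\|f_1\|_{\psi_2}\lesssim\rho_{u_1}$ and
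\[
\Var f_1\ge\E\Var(f_1\mid\xi)=\nabla^2R_\CE(P_\star)[E_{u_1},E_{u_1}]\gtrsim\rho_{u_1}^2 .
\]
In both cases $\E Y_j\to0$, because $\rho_{u_j}=o(\delta_n)$. Lindeberg's theorem gives $(Y_j)_{j\le k}\to\mathcal N(0,I_k)$ in law.

By Lemma~\ref{lem:upper}, the maximum of $|L_t-L_\star|$ over $I_{\varepsilon\delta_n}$ is $O_P(s_n(\varepsilon\delta_n))=o_P(s_n(\rho_{u_k}))$. If $\hat t\in I_{\varepsilon\delta_n}$, then \eqref{eq:record} forces $Y_j\ge-o_P(1)$ for every $j$. The probability of this tends to $2^{-k}<\beta$, a contradiction.
\end{proof}

\subsection{False plateaus for arbitrary classifiers}

The next result uses neither Gaussian inputs nor linear classifiers.

\begin{proposition}[False plateaus]\label{prop:plateau}
For each $K\ge2$ there are $c_0,c,C>0$ with the following property. Let $g_0,\dots,g_{mw}$ be fixed classifiers, with error probabilities $R_s$ and with error rates $L_s$ on $n$ independent examples. Call an input \emph{noisy} if every class has conditional probability at least $1/K$. Suppose that, for some $\nu\ge(\log m)/n$,
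\begin{enumerate}
\item[(i)] $\Pr\{g_s(x)\ne g_{s+1}(x)\}\le K\nu/w$ for all $s$;
\item[(ii)] $\Pr\{g_0(x)\ne g_{mw}(x),\ x\text{ is noisy}\}\ge m\nu/K$;
\item[(iii)] $w|R_{s+1}-R_s|\le c_0\sqrt{\nu\log m/n}$ for all $s$.
\end{enumerate}
Then, with probability at least $1-Cm^{-c}$, some $s\le(m-1)w$ has $L_u>L_s$ for all $s<u\le s+w$.
\end{proposition}

\begin{proof}
Constants depend only on $K$, and we may assume that $m$ is large. Call the intervals $[(i-1)w,iw]$, $1\le i\le m$, \emph{cells}. An input \emph{moves} in a cell if its prediction is not constant there. By (i), this has probability at most $K\nu$ for each cell.

\emph{Windows.} Put $k:=\lceil4K^2\rceil$. By Markov's inequality, the inputs that move in more than $k$ cells have mass at most $m\nu/(4K)$. The same bound holds for those that move in the last cell. Removing both from the event in (ii) leaves a set $\mathcal X$ of mass at least $m\nu/(2K)$.

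For $x\in\mathcal X$, consider the maximal runs of consecutive cells in which $x$ moves. At least one run has different predictions at its two ends. The first such run, together with the cell that follows it, is the \emph{window} of $x$. It has at most $k+1$ cells. On its last cell, the prediction for $x$ is constant and differs from the prediction at the start of the window. Group the windows by their number $j$ of cells and by the index of their first cell modulo $j$. Some group carries mass at least $cm\nu$, and distinct windows in one group share no cell.

\emph{Private inputs.} Keep each window of that group independently with probability $1/2$. Call $x$ \emph{private} if its window is kept and $x$ moves in no other kept window. This has probability at least $2^{-k}$, so we can fix a selection whose private inputs have mass at least $cm\nu$. The inputs of one window all move in its first cell, so they have mass at most $K\nu$. Hence there is a family $\mathcal I$ of at least $cm$ kept windows, each with private mass at least $c\nu$.

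\emph{Independent signs.} Generate the validation labels as follows. If $x$ is private to a window in $\mathcal I$, mark it with probability $2/K$. For a marked point, a fair sign chooses the label between its predictions at the two ends of its window. All other labels are drawn from the residual conditional law. This is possible because private inputs are noisy. Let $\mathcal F$ be generated by the inputs, the marks, and the unmarked labels.

For window $i\in\mathcal I$, let $s_i$ be its starting time, $n_i$ its number of marked points, and $S_i$ the sum of their signs. For every time $u$ in its last cell,
\[
n(L_u-L_{s_i})=S_i+Z_{i,u}.
\]
Here $Z_{i,u}$ is $\mathcal F$-measurable, since marked points of other windows do not move in window $i$ and contribute zero. Given $\mathcal F$, the sums $S_i$ are independent.

Choose $c_1$ with $\E n_i\ge2c_1n\nu$ for all $i$. Put $h:=\varepsilon\sqrt{n\nu\log m}$, for a constant $\varepsilon\le c_1/2$ fixed below. Then $\varepsilon\log m\le h\le\varepsilon n\nu$. Call window $i$ \emph{ready} if $n_i\ge c_1n\nu$ and $\max_u|Z_{i,u}|\le h$. If $c_0\le\varepsilon/(3k+3)$, then (iii) bounds the mean of $n(L_u-L_{s_i})$ by $h/3$ in absolute value. Each of the following events has probability at most $Cm^{-c}$:
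\begin{itemize}
\item the centered part of $n(L_u-L_{s_i})$ exceeds $h/3$ in absolute value for some $u$ in the window, by Lemma~\ref{lem:max};
\item $|S_i|>h/3$, by Bernstein's inequality;
\item $n_i<c_1n\nu$, by Chernoff's bound.
\end{itemize}
By Markov's inequality, at least half of the windows in $\mathcal I$ are ready, except with probability $Cm^{-c}$.

A sum of $n'\ge1$ fair signs exceeds $h$ with probability at least $c\exp(-Ch^2/n')$ when $0\le h\le n'/2$. Fix $\varepsilon$ so small that this is at least $cm^{-1/2}$ for every ready window. By conditional independence, some ready window has $S_i>h$, except with probability $e^{-c\sqrt m}$. In that window, $L_u>L_{s_i}$ throughout the last cell. The last minimizer $s$ of $L$ over the window therefore precedes the last cell, and it has the required property.
\end{proof}

\section{Proofs of the Checkpoint-Selection Theorems}

By (P1), every checkpoint has $\cE(t)\gtrsim Q_\star$, and the two choices of $\cE$ are interchangeable. Theorem~\ref{thm:three}(a) is the case $w=\infty$ of Theorem~\ref{thm:patience}.

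The upper bounds for both labeled metrics start in the same way. Given $\tau$ with $\tau^{-q}\ge\delta_n^2$, let $\bar t$ be the largest number $2^jt_0$, $j\ge0$, that is at most $\min\{\kappa t_\star/2,\tau\}$. If there is none, let $\bar t=t_0$. On the event $\hat t+w\ge\bar t$, \eqref{eq:record} gives $L_{\hat t}\le L_{\bar t}$. Lemma~\ref{lem:upper} then yields
\begin{equation}\label{eq:master}
\E\,\cE(\hat t)\lesssim Q_\star+\tau^{-q}+\mathbf 1\{w<\tau\}\sum_{t=2^jt_0<\bar t}t^{-q}\Pr\{t\le\hat t<2t\}.
\end{equation}
The sum is $O(\tau^{-q})$ provided that, for each of its terms,
\begin{equation}\label{eq:goal}
\Pr\{t\le\hat t<2t\}\lesssim\exp\bigl(-c(\tau/t)^q\bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:three}(b)]
The lower bound follows from Lemma~\ref{lem:lower} with $\beta=3/4$. For the upper bound take $\tau=n^{1/q}$. If $t\le\hat t<2t$, then $L_{u+1}\ge L_u$ for some $u\in[t,2t)$, whatever the patience. Write
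\[
\ell_\CE(P_{u+1})-\ell_\CE(P_u)=\langle\psi_\star,\Delta_u\rangle+f_u,\qquad\psi_\star:=\nabla\ell_\CE(P_\star).
\]
The score $\psi_\star$ is centered, so (P4) gives $\E f_u\le-2c_2t^{-1-q}$ for some $c_2>0$. Also
\[
|f_u|\le\|\Delta_u\xi\|\,(\|E_u\xi\|+\|E_{u+1}\xi\|),\qquad\text{so}\qquad\|f_u\|_{\psi_1}\lesssim t^{-1-q}.
\]
By Bernstein's inequality, $\mathbb P_nf_u\le-c_2t^{-1-q}$ for all $u\in[t,2t)$, except with probability $2te^{-cn}$. This is $O(e^{-cn/2})$ because $t\le n^{1/q}$.

For fixed $X$, $\|\mathbb P_n\langle\psi_\star,X\rangle\|_{\psi_2}\lesssim\|X\|/\sqrt n$. Use the decomposition (P3). For $\Delta'_u$, sum this bound over the increments. For $\Delta''_u$, the maximum over $t$ terms costs a factor $O(\sqrt{\log t})$. Hence
\[
\Bigl\|\max_u|\mathbb P_n\langle\psi_\star,\Delta_u\rangle|\Bigr\|_{\psi_2}\lesssim t^{-1-q/2}/\sqrt n .
\]
This maximum is below $c_2t^{-1-q}$ except with probability $2\exp(-cnt^{-q})$. Outside the two exceptional events the validation curve decreases strictly on the block, which proves \eqref{eq:goal}.
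\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:patience}]
Put $x:=w_n/\bar w\ge1$, $\lambda:=\log(ex)$, $\alpha:=2/(2+3q)$, and $\tau:=(n\bar w/\lambda)^\alpha$. Then
\begin{equation}\label{eq:tau}
\omega(n,w)=\tau^{-q},\qquad\tau=w_n(x\lambda)^{-\alpha}\le w_n,\qquad\tau/\bar w=x^{1-\alpha}\lambda^{-\alpha}\gtrsim1,\qquad n\bar w\,\tau^{-1-3q/2}=\lambda .
\end{equation}

\emph{Upper bound.} If $w\ge w_n$, the sum in \eqref{eq:master} is absent. Otherwise $\bar w=w$, and we use (P4) for $R_{01}$. Put $w':=\min\{w,t\}$ and cover $[t,2t)$ by $O(t/w')$ intervals $[s,s+w'/2]$ with $t\le s<2t$. If $\hat t=u$ lies in such an interval, then $u<s+w'\le u+w$, so $L_{s+w'}\ge L_u$. On the other hand $s+w'\le3t\le\kappa t_\star$, so
\[
R_{01}(P_u)-R_{01}(P_{s+w'})\gtrsim w't^{-1-q}.
\]
By (P2) and Lemma~\ref{lem:geometry}(a), Lemma~\ref{lem:max} applies on $[s,s+w']$ with $\nu\asymp w't^{-1-q/2}$. It bounds the probability that $\hat t$ lies in the interval by $C\exp(-cnw't^{-1-3q/2})$. By \eqref{eq:tau}, $w'/t\gtrsim w/\tau$ and $\tau/w\le e^\lambda$. Thus
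\[
\Pr\{t\le\hat t<2t\}\lesssim\exp\bigl(\lambda-c\lambda(\tau/t)^{3q/2}\bigr).
\]
Since $\lambda\ge1$, this gives \eqref{eq:goal} when $\tau/t$ exceeds a constant. For smaller $\tau/t$, \eqref{eq:goal} is trivial.

\emph{Lower bound.} Let $x_0$ be a large constant depending on $\beta$. If $x\le x_0$, then $\omega(n,w)\le C_\beta n^{-2/3}$ and Lemma~\ref{lem:lower} applies. Suppose $x>x_0$, so that $\bar w=w$ and $\tau/w$ is large. By (P1) there is a constant $A_0$ such that
\[
D^\circ(P_t,P_u)\ge D^\circ(P_t,P_\star)-D(P_u,P_\star)\gtrsim t^{-q/2}\qquad\text{whenever }t\ge t_0\text{ and }A_0t\le u\le t_\star .
\]
For a constant $A\ge1$, put
\[
t:=\lceil A\tau\rceil,\qquad m:=\lceil A_0t/w\rceil,\qquad\nu:=wt^{-1-q/2}.
\]
If $t+mw>t_\star$, then $\omega(n,w)\lesssim Q_\star$ and there is nothing to prove. Otherwise apply Proposition~\ref{prop:plateau} to $g_s:=g_{P_{t+s}}$. Conditions (i) and (ii) follow from (P2) and the bound on $D^\circ$, with $K$ independent of $A$.

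By Lemma~\ref{lem:geometry}(b) and (P2), one step changes $R_{01}$ by $O(t^{-1-q})$. So (iii) holds if $nwt^{-1-3q/2}$ is at most a small constant times $\log m$. By \eqref{eq:tau}, $nwt^{-1-3q/2}\le\lambda/A$, while $\log m\ge\log(\tau/w)\ge(1-\alpha)\lambda/2$ for large $x_0$. Hence (iii) holds for a large fixed $A$. With $A$ fixed, $n\nu\asymp\lambda\tau^q$ and $\log m\lesssim\lambda$. So $n\nu\ge\log m$ for large $x_0$.

Finally, take $x_0$ so large that $Cm^{-c}\le\beta$. With probability at least $1-\beta$ we get $\hat t\le t+mw\lesssim\tau$. Since $t+mw\le t_\star$, this gives $\cE(\hat t)\gtrsim\tau^{-q}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}(c)]
Let $d_j:=D(P_{t_j},P_{t_{j+1}})$, and let $\hat d_j$ be its validation estimate. By (P1), $d_j\lesssim\rho_{t_j}$. Let $j_\star$ be the largest admissible index with $t_{j_\star}\le t_\star$, so that $\rho_{t_{j_\star}}^2\asymp Q_\star$.

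Because $T\le M^a$, the ratio $\rho_{t_{j+1}}/\rho_{t_j}$ equals $\Lambda^{-q/2}$ for $j<j_\star$ and $\Lambda^{1/(2a)}$ for $j>j_\star$. For large $\Lambda$, (P1) and the triangle inequality therefore give
\[
d_j\ge|D(P_{t_j},P_\star)-D(P_{t_{j+1}},P_\star)|\gtrsim\rho_{t_j}\qquad(j\ne j_\star).
\]
Indices with $d_j\le4d_{j_\star}$ thus have $\cE(t_j)\lesssim Q_\star$. For any other index, Chernoff's bound gives
\[
\Pr\{\hat t^{\,D}=t_j\}\le\Pr\{\hat d_j\le d_j/2\}+\Pr\{\hat d_{j_\star}\ge d_j/2\}\le2e^{-cn\rho_{t_j}} .
\]
The numbers $\rho_{t_j}$ form two geometric sequences, so $\sum_j\rho_{t_j}^2e^{-cn\rho_{t_j}}\lesssim n^{-2}$. This proves the upper bound.

For the lower bound we may assume $n^{-2}\ge Q_\star$. Some $j\le j_\star$ then has $\rho_{t_j}\asymp1/n$, and $\hat d_j=0$ with probability $(1-d_j)^n\ge c$. On this event the earliest minimizer is at most $t_j$, so its excess risk is at least $cn^{-2}$.
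\end{proof}

\section{Proof of the Width-Selection Theorem}

Let $h\sim\mathcal N(0,\sigma^2)$ be the teacher's log-odds, and code the labels as $\pm1$. In this appendix, $v_M:=\Var(h\mid S_Mx)$. By Lemma~\ref{lem:import}(b) with $u=0$, $v_M\asymp M^{1-b}$ except with probability $Ce^{-cM}$.

\paragraph{Brownian representation.}
For two classes, Stein's identity shows that the log-odds of $P^{(M)}$ are a positive multiple of $\E[h\mid S_Mx]$ \citep[Lemma G.4]{chen}. Given the sketch, these conditional means form a Gaussian martingale in $M$ with terminal value $h$. The label depends on $x$ only through $h$.

So let $\mathsf W$ be a standard Brownian motion, and draw $y$ with log-odds $\mathsf W(\sigma^2)$. Put
\[
f_v:=\mathbf 1\{y\,\mathsf W(\sigma^2-v)<0\},\qquad L(v):=\mathbb P_nf_v,\qquad e(v):=\E(f_v-f_0).
\]
The validation errors of the students have the joint law of $(L(v_M))_M$, with $L$ independent of the sketch. Also $\cE_{01}(P^{(M)})=e(v_M)$.

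\paragraph{The limit process.}
Let $Y:=\mathsf W(\sigma^2)-\mathsf W(\sigma^2-v)\sim\mathcal N(0,v)$. The decisions at $v$ and at $0$ differ exactly when $\mathsf W(\sigma^2)$ lies between $0$ and $Y$. The conditional regret is then $\tanh(|\mathsf W(\sigma^2)|/2)$. Conditioning on $Y$ gives, as $v\to0$,
\[
e(v)\sim\frac1{\sqrt{2\pi}\,\sigma}\,\E\int_0^{|Y|}\frac u2\,du=\kappa_1v,\qquad\kappa_1:=\frac1{4\sqrt{2\pi}\,\sigma}.
\]
The function $e$ is continuous and positive on $(0,\sigma^2)$ and has a positive limit at $\sigma^2$. Hence $e(v)\asymp v$ throughout.

For $v'<v\le\sigma^2/2$,
\[
\E(f_v-f_{v'})^2=\frac1\pi\arcsin\sqrt{\frac{v-v'}{\sigma^2-v'}} .
\]
By reflection, the probability that $\mathsf W$ vanishes between the two times is twice this value. For $\delta^2\le\sigma^2/2$, the class $\{f_v-f_0:v\le\delta^2\}$ therefore has an envelope of $L^2$ norm $O(\sqrt\delta)$, and it is covered by $1+C\delta^2/\varepsilon^4$ brackets of $L^2$ size $\varepsilon$. This has two consequences.

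First, the proofs of Lemmas~\ref{lem:max} and~\ref{lem:upper} apply with this bracketing bound. For $v,v'\le\sigma^2/2$, the inequality $L(v)\le L(v')$ implies
\begin{equation}\label{eq:tight}
e(v)\le3e(v')+4Z,\qquad\E Z\lesssim n^{-2/3}.
\end{equation}

Second, for $s$ in a compact interval, the classes $\{n^{1/6}(f_{n^{-2/3}s}-f_0)\}$ have bracketing numbers $O(1+\varepsilon^{-4})$ and squared $L^2$ increments $O(|s-s'|^{1/2})$. Their envelopes are bounded in $L^2$ and are at most $n^{1/6}$. The bracketing central limit theorem for changing classes \citep[Theorem 19.28]{vdv} gives, uniformly on compact intervals,
\begin{equation}\label{eq:fclt}
n^{2/3}\bigl(L(n^{-2/3}s)-L(0)\bigr)\ \xrightarrow{\ d\ }\ \kappa_1s+\kappa_2\mathbb B_{1/4}(s),\qquad\kappa_2^2:=\frac1{\pi\sigma}.
\end{equation}

\paragraph{The widths form a fine grid.}
Let $\Pi_M$ project onto the row space of $S_M\Sigma^{1/2}$. Up to scale, the next row is an independent vector $\chi\sim\mathcal N(0,\Sigma)$. Put $\tilde\chi:=(I-\Pi_M)\chi$, and let $u_M$ be the unit vector along $(I-\Pi_M)P_\star^\top$. Then
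\[
\frac{v_M-v_{M+1}}{v_M}=\frac{\langle u_M,\tilde\chi\rangle^2}{\|\tilde\chi\|^2}.
\]
Apply Corollary 10.9 of \citet{halko} with target rank $k=\lfloor M/2\rfloor$ and oversampling $M-k$. Except with probability $Ce^{-cM}$, it gives
\[
\|(I-\Pi_M)\Sigma^{1/2}\|_{\rm op}^2\lesssim\lambda_{k+1}+\frac1M\sum_{j>k}\lambda_j\lesssim M^{-a}.
\]
The numerator is therefore $O(M^{-a}\log M)$ except with probability $O(M^{-2})$. By interlacing, the covariance of $\tilde\chi$ has $M$ eigenvalues that are at least $\lambda_{2M}$. So the denominator is at least $cM^{1-a}$ except with probability $e^{-cM}$.

Summing the failure probabilities shows that, with probability $1-o(1)$, we have $v_M\asymp M^{1-b}$ and $(v_M-v_{M+1})/v_M\lesssim(\log M)/M$ for all $\log n\le M\le\overline M$. At the two ends of this range, $n^{2/3}v_M$ tends to $\infty$ and to $0$. Hence the mesh of the grid $\{n^{2/3}v_M\}$ on every compact interval $[0,A]$ tends to zero in probability.

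\paragraph{Convergence of the minimizer.}
Only $O_P(1)$ widths have $v_M>\sigma^2/2$, and each of them has excess risk at least $c$. By Hoeffding's inequality they all lose to $\overline M$ with probability $1-o(1)$. Then \eqref{eq:tight} with $v'=v_{\overline M}$ shows that $n^{2/3}v_{\widehat M}$ is tight.

The limit in \eqref{eq:fclt} is continuous, tends to infinity, and has nondegenerate increments. It therefore has an almost surely unique minimizer \citep[Lemma 2.6]{kim}. Tightness, locally uniform convergence and the vanishing mesh imply that $n^{2/3}v_{\widehat M}$ converges in law to this minimizer. By self-similarity, the minimizer is distributed as $(\kappa_2/\kappa_1)^{4/3}\arg\min_{s\ge0}\{s+\mathbb B_{1/4}(s)\}$. Since $e(v)\sim\kappa_1v$ and
\[
\kappa_1(\kappa_2/\kappa_1)^{4/3}=\Bigl(\frac{4\sqrt{2\pi}}{\pi^2\sigma}\Bigr)^{1/3}=\frac{2^{5/6}}{\pi^{1/2}\sigma^{1/3}},
\]
Theorem~\ref{thm:width} follows. \qed

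\end{document}
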